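\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage[colorlinks=true]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\id}{\mathrm{id}}
\renewcommand{\geq}{\geqslant}
\renewcommand{\leq}{\leqslant}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}\newtheorem{remark}{Remark}

\begin{document}
\title{Local stabilization of semilinear parabolic systems by POD Riccati feedback: the sharp worst-case number of modes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A selfadjoint linear system with $\ell$ simple, controllable unstable modes can be stabilized by a Riccati feedback designed on $\ell$ Proper Orthogonal Decomposition (POD) modes of one free trajectory. We determine what replaces $\ell$ when the snapshots come from nonlinear dynamics. The linear part is selfadjoint and hyperbolic with $\ell\geq2$, the nonlinearity is analytic, the snapshots are smooth, and the trajectory starts close to the equilibrium in a generic direction. If it is recorded during a fraction $\theta<1$ of its escape time, then an explicit number $N(\theta)$ of modes gives local exponential stabilization, and $N(\theta)=\ell$ for $\theta\leq1/2$. If it is recorded until it escapes, with $n$ snapshots, then the threshold is asymptotic to $\sqrt{2Rn}$, where $R$ is an explicit function of the unstable eigenvalues. Both thresholds are attained by a Kuramoto--Sivashinsky equation and, for any set of unstable eigenvalues, by a suitable nonlinearity. For an Allen--Cahn equation, the direct analogue of the linear theorem fails at every fixed order.
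\end{abstract}

\textbf{Keywords:} Feedback stabilization, Proper Orthogonal Decomposition, semilinear parabolic equations, Riccati theory, unstable manifold.

\medskip

\textbf{AMS subject classifications:} 93D15, 93B11, 35K58, 49N10.

\section{Introduction and main results}

Feedback controls for unstable partial differential equations are often designed on a reduced model. One records snapshots of a solution, compresses them by Proper Orthogonal Decomposition (POD), and computes a feedback for the resulting Galerkin system (see \cite{AtwellKing,KVX,LeeTran} for heat, Burgers and Kuramoto--Sivashinsky equations). The basic question is how many POD modes must be kept for this feedback to stabilize the original equation.

Tr\'elat, Wang and Xu \cite{TWX} answered it for selfadjoint linear systems with $\ell$ simple, controllable unstable eigenvalues: any order $m\geq\ell$ works, if one generic free trajectory is recorded for long enough and the state weight in the Riccati equation is small. They left the semilinear case open, and expected a similar statement. The difficulty of that case lies in the data. The linear proof lets the trajectory grow for a long time, and a growing trajectory feels the nonlinearity.

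For nonlinear equations, stability of POD-based predictive control is known under conditions involving the reduction error \cite{AllaVolkwein}; see \cite{Azmi} for a recent application of such controllers to fluids. The amount of data needed to stabilize a finite-dimensional linear system is studied in \cite{Hu,Werner}. In fluid mechanics, it is well known that the transient leaving an unstable state contains structures other than the unstable eigenmodes, such as shift modes and higher harmonics \cite{Noack,Bagheri}. To our knowledge, no previous result says how many POD modes of a nonlinear transient are needed for stabilization.

In this paper we compute that number, in the worst case over analytic nonlinearities, for a trajectory starting at a small distance $\delta$ from the equilibrium. Harmonics of the fast unstable modes overtake the slowest unstable mode, and POD ranks them ahead of it. As the recording gets longer, the required order first equals $\ell$, then increases by jumps at explicit times, and finally follows a square-root law in the number of snapshots. In contrast with the linear case, adding snapshots can destroy a stabilizing design.

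\medskip

The assumptions are given in Sections \ref{sec:setting} and \ref{sec:POD}, the results in Section \ref{sec:main}, and the idea of the proof in Section \ref{sec:strategy}. Section \ref{sec:results} determines the singular values of the snapshot matrix. The theorems are proved in Section \ref{sec:proofs}, and Section \ref{sec:ccl} lists open problems. Appendix \ref{app} contains a Riccati estimate that is uniform in the reduced dimension.

\subsection{General setting and assumptions}\label{sec:setting}

Let $H$ and $U$ be real Hilbert spaces and let $B\in L(U,H)$. We consider the control system
\begin{equation}\label{sys}
\dot y=Ay+F(y)+Bu .
\end{equation}
The norm and scalar product of $H$ are $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$.

\begin{enumerate}[label=$\bf (H_\arabic*)$]
\item\label{H1} The operator $A:D(A)\to H$ is selfadjoint. Its spectrum consists of $\ell\geq2$ simple eigenvalues $\lambda_1>\dots>\lambda_\ell>0$, with unit eigenvectors $\phi_1,\dots,\phi_\ell$, and of a subset of $(-\infty,-\gamma]$, where $\gamma>0$.
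\item\label{H2} $B^*\phi_i\neq0$ for $i=1,\dots,\ell$.
\item\label{H3} For some $\beta\in[0,1)$, the map $F$ is real analytic from $X=D((\lambda_1+1-A)^\beta)$ to $H$, with $F(0)=0$ and $F'(0)=0$.
\end{enumerate}

Apart from $\ell\geq2$, the first two assumptions are those of \cite{TWX}. We write $S(t)=e^{tA}$ and $\|v\|_A=\|(\lambda_1+1-A)v\|$. The orthogonal projection onto $E_\ell=\mathrm{Span}(\phi_1,\dots,\phi_\ell)$ is denoted by $P_\ell$.

\subsection{Proper Orthogonal Decomposition of a transient}\label{sec:POD}

Throughout the paper we fix a sampling period $T>0$ and a direction $z\in D(A)$ such that
\begin{equation}\label{generic}
z_i=\langle z,\phi_i\rangle\neq0,\qquad i=1,\dots,\ell .
\end{equation}
The snapshots are $y_k=y(kT)$, $k=1,\dots,n$, where $y$ solves \eqref{sys} with $u=0$ and $y(0)=y_0=\delta z$. Set
$$
q=e^{\lambda_1T},\qquad L=\frac{\ln(1/\delta)}{\lambda_1T},\qquad\text{so that }\delta=q^{-L}.
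$$
The solution reaches an amplitude of order one after $L+O(1)$ steps, and we call $LT$ the \emph{escape time}. The number $n$ of snapshots and the order $m\geq1$ are functions of $\delta$. All limits are taken as $\delta\to0$, and we always assume that
\begin{equation}\label{regime}
n/L\longrightarrow\theta\in(0,1].
\end{equation}
We write $\tau=(L-n)_+$ for the number of steps left before the escape. Our last assumption expresses that the snapshots are smooth.

\begin{enumerate}[label=$\bf (H_\arabic*)$,start=4]
\item\label{H4} The solution exists on $[0,nT]$. For every $\kappa\in(0,1)$ there is $C_\kappa$, independent of $\delta$, such that $\|Av\|\leq C_\kappa\|v\|^{1-\kappa}$ whenever $v=\sum_{k=1}^nf_ky_k$ with $\sum|f_k|\leq1$.
\end{enumerate}

By interpolation, \ref{H4} holds when $A$ is a differential operator in $L^2$ of a smooth bounded domain and the snapshots are bounded in every Sobolev space. For parabolic equations with smooth data, this is the case as long as the solution stays bounded in $X$.

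Let $Y_n:\R^n\to H$ be the snapshot matrix, $Y_nf=\sum_{k=0}^{n-1}f_ky_{n-k}$, and let $\sigma_1\geq\sigma_2\geq\cdots$ be its singular values, completed by zeros. The POD space $D_{n,m}\subset D(A)$ is spanned by the first $m$ left singular vectors, and is $\mathrm{Ran}\,Y_n$ if $m$ exceeds the rank. It minimizes $\sum_k\mathrm{dist}(y_k,D)^2$ among subspaces $D$ of dimension at most $m$. If it is not unique, any choice is allowed. We denote by $\Pi_{n,m}$ the orthogonal projection onto $D_{n,m}$.

\subsection{Main results}\label{sec:main}

\paragraph{POD reduced-order Riccati feedback.}
The linearization at $0$ of the Galerkin system on $D_{n,m}$ is given by $A_{n,m}=\Pi_{n,m}A|_{D_{n,m}}$ and $B_{n,m}=\Pi_{n,m}B$. When this pair is stabilizable and $\varepsilon\geq0$, let $P_{n,m}(\varepsilon)$ be the maximal symmetric solution of
\begin{equation}\label{ric}
A_{n,m}P+PA_{n,m}-PB_{n,m}B_{n,m}^*P+\varepsilon\,\id=0 .
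\end{equation}
As in \cite{TWX}, the feedback applied to the full system is
\begin{equation}\label{feedback}
u=K_{n,m}(\varepsilon)\Pi_{n,m}y,\qquad K_{n,m}(\varepsilon)=-B_{n,m}^*P_{n,m}(\varepsilon).
\end{equation}

\paragraph{The two thresholds.}
Set $\nu_i=\lambda_i/\lambda_1$. To a multi-index $\alpha\in\N^\ell\setminus\{0\}$ of length $|\alpha|$, we attach a \emph{rate} and a \emph{defect},
$$
\nu(\alpha)=\sum_{i=1}^\ell\alpha_i\nu_i,\qquad d(\alpha)=|\alpha|-\nu(\alpha)=\sum_{i=2}^\ell\alpha_i(1-\nu_i).
$$
The set $\Gamma$ of defects smaller than $1$ is finite and contains $0$. For $\theta<1$ we count distinct rates:
\begin{equation}\label{defN}
\boxed{N(\theta)=\#\big\{\nu(\alpha)\ \big|\ |\alpha|-\theta\nu(\alpha)\leq1-\theta\nu_\ell\big\}}
\end{equation}
For $\theta=1$ we set $R(s)=\sum_{d\in\Gamma}(s-d)_+$ and
\begin{equation}\label{defm}
\boxed{m_*=\sqrt{\tau^2+2RL}-\tau,\qquad R=R(1-\nu_\ell)>0}
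\end{equation}
The function $N$ is a nondecreasing step function which tends to $+\infty$ as $\theta\to1$. When $\theta=1$ we have $m_*\to+\infty$, and $m_*\sim\sqrt{2Rn}$ if $n=L+o(\sqrt L)$.

\begin{theorem}\label{thm1}
Assume \ref{H1}--\ref{H4}, \eqref{generic}, \eqref{regime}, and one of the following:
\begin{enumerate}[label=\textup{(\roman*)}]
\item $\theta<1$ and $m\geq N(\theta)$;
\item $\theta=1$ and $m\geq(1+\eta)m_*+(n-L)_+$ for some fixed $\eta>0$.
\end{enumerate}
There are $\varepsilon_0,r_0,C_0,\gamma_0>0$, depending only on $A$, $B$, $F$ and $\beta$, with the following property. For $\delta$ small enough, the pair $(A_{n,m},B_{n,m})$ is stabilizable and, for every $\varepsilon\in[0,\varepsilon_0]$, every solution of the closed-loop system \eqref{sys}, \eqref{feedback} with $\|y(0)\|_X\leq r_0$ satisfies
$$
\|y(t)\|_X\leq C_0e^{-\gamma_0t}\|y(0)\|_X\qquad\forall t\geq0 .
$$
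\end{theorem}

Neither threshold can be lowered. We show this in two cases.
\begin{enumerate}[label=(\alph*)]
\item\label{exa} The Kuramoto--Sivashinsky equation in $H=L^2(0,\pi)$, with $5<a<9$:
\begin{equation}\label{KS}
y_t=-y_{xxxx}-ay_{xx}-yy_x+Bu,\qquad y=y_{xx}=0\ \text{ at }x=0,\pi .
\end{equation}
Here $\ell=2$, $\lambda_1=4a-16$ and $\lambda_2=a-1$, with eigenfunctions $\sin2x$ and $\sin x$.
\item\label{exb} Any operator $A$ satisfying \ref{H1} on an infinite-dimensional space, with compact resolvent and eigenvalues of at most polynomial growth, together with the entire nonlinearity $F:H\to H$ defined in \eqref{Fdesigned} below.
\end{enumerate}

\begin{theorem}\label{thm2}
In cases \ref{exa} and \ref{exb}, let $B$ be any operator satisfying \ref{H2}. Assume \eqref{generic}, \eqref{regime} and $n\leq L-\tau_0$, where $\tau_0$ is the constant of Lemma \ref{lem:exp}. Then \ref{H1}--\ref{H4} hold. Assume moreover one of the following:
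\begin{enumerate}[label=\textup{(\roman*)}]
\item $\theta<1$ is a continuity point of $N$ and $m\leq N(\theta)-1$;
\item $\theta=1$ and $m\leq(1-\eta)m_*$ for some fixed $\eta\in(0,1)$.
\end{enumerate}
Then $\Pi_{n,m}\phi_\ell\to0$. For any bounded family of gains $K_\delta\in L(H,U)$, the feedback $u=K_\delta\Pi_{n,m}y$ leaves the origin unstable when $\delta$ is small.

If $m$ is the largest integer allowed by \textup{(i)}, or by \textup{(ii)} with $\eta$ small enough, then the Riccati gains $K_{n,m}(\varepsilon)$, $\varepsilon\in[0,1]$, exist and are bounded for small $\delta$. The feedback \eqref{feedback} therefore fails.
\end{theorem}

The linear theorem concerns a fixed initial state and a fixed order, with $n\to+\infty$. Its direct analogue is false, even with a control acting everywhere.

\begin{theorem}\label{thm3}
Consider the Allen--Cahn equation $y_t=y_{xx}+ay-y^3+u$ on $(0,\pi)$ with Dirichlet conditions, where $4<a<9$, $H=U=L^2(0,\pi)$ and $B=\id$. Let $z$ satisfy \eqref{generic}. For every $m\geq1$ there is $\delta_m>0$ such that, for all $\delta\in(0,\delta_m)$, all $n\geq L$ and all $\varepsilon\in[0,1]$, the feedback \eqref{feedback} leaves the origin unstable. Here \eqref{regime} is not assumed.
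\end{theorem}

\begin{remark}[When to stop recording]
We have $N(\theta)=\ell$ if and only if $\theta<\lambda_1/(2\lambda_1-\lambda_\ell)$, and this always holds for $\theta\leq1/2$. By Lemma \ref{lem:exp}, the first snapshot of norm at least $\sqrt\delta$ has index $L/2+O(1)$. Stopping there makes every order $m\geq\ell$ work, and this rule requires no knowledge of the eigenvalues. Since $\lambda_\ell/\lambda_1$ can be arbitrarily small, Theorem \ref{thm2} shows that no fraction $\theta>1/2$ has this property for all systems.

When $F=0$ the POD spaces do not depend on $\delta$. Taking $\theta=1/2$, we recover the theorem of \cite{TWX} for $\ell\geq2$, uniformly with respect to $m\geq\ell$. This also shows that a particular $F$ may need fewer modes than the worst case.
\end{remark}

\begin{remark}[Two unstable modes]
For $\ell=2$ we have
$$
N(\theta)=1+\left\lfloor\frac{1-\theta\nu_2}{1-\theta}\right\rfloor,\qquad R=1-\nu_2 .
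$$
For \eqref{KS} with $a=8$, two modes suffice for $\theta<16/25$ and fail just beyond this value. A transient recorded up to a small fixed amplitude requires asymptotically $\sqrt{9n/8}$ modes.
\end{remark}

\begin{remark}[Energy criteria]
In practice $m$ is often chosen so as to retain a fixed percentage, less than $100$, of the energy of the snapshots. For $n\leq L-\tau_0$ the snapshots grow geometrically, so this rule gives a bounded $m$. When $\theta=1$, it falls below the threshold of Theorem \ref{thm2} whatever the percentage.
\end{remark}

\subsection{Strategy of the proof}\label{sec:strategy}

Up to an error of size $O(L\delta)$, the transient is a sum of harmonics of the unstable modes. At the last snapshot, the harmonic of index $\alpha$ has amplitude about $\delta^{|\alpha|-\theta\nu(\alpha)}$. The number $N(\theta)$ thus counts the harmonics which are at least as large as the slowest unstable mode.

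When $\theta=1$, amplitudes are no longer sufficient. Harmonics with large rates are concentrated on the last few snapshots, so their time profiles are nearly dependent. Once a harmonic of rate $\nu'$ has been taken into account, a harmonic of rate $\nu$ loses a factor $q^{-\min(\nu,\nu')}$. The singular values are then governed by a minimization problem for finite sets of rates, with pair interaction $\min(\nu,\nu')$. Its two optimality conditions give matching upper and lower bounds, and a summation by parts gives \eqref{defm}.

Several tools are classical. The expansion rests on the parametrization of unstable manifolds \cite{Arnold,CFL}, and related expansions are used in the theory of nonlinear instability \cite{Grenier}. Bounding widths by Blaschke products is an idea of \cite{FisherMicchelli}, and our minimization problem is a discrete relative of the constrained equilibrium problems of \cite{Rakhmanov}. The principle that a Riccati feedback with small state weight acts only on the unstable part comes from \cite{TWX}.

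\section{Some results on POD of a nonlinear transient}\label{sec:results}

In this section we assume \ref{H1}, \ref{H3} and \eqref{generic}. Constants are independent of $\delta$.

\subsection{Expansion of the snapshots}

We use two standard facts. First, the solution of \eqref{sys} with $u=0$ is analytic in $X$ with respect to $(t,y(0))$ for $t>0$ \cite[Section 3.4]{Henry}. Since $Ay=\dot y-F(y)$, the time-$T$ map $\Phi$ is analytic from a neighborhood of $0$ in $X$ to $D(A)$. It satisfies $\Phi'(0)=S(T)$.

Second, the local unstable manifold is a graph over $E_\ell$, tangent to $E_\ell$ \cite[Section 5.2]{Henry}. It is analytic, by the implicit function theorem applied to the integral equation defining it. The Poincar\'e--Dulac theorem \cite[Chapter 5]{Arnold} states that an analytic vector field whose linear part has positive eigenvalues is analytically conjugate to a polynomial field containing only resonant monomials. Hence there is a convergent series
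$$
W(\xi)=\sum_{\alpha\neq0}\xi^\alpha w_\alpha=\sum_{i=1}^\ell\xi_i\phi_i+O(|\xi|^2),\qquad \xi\in\R^\ell\text{ small},
$$
which maps small solutions of
\begin{equation}\label{nf}
\dot\xi_i=\lambda_i\xi_i+p_i(\xi),\qquad p_i(\xi)=\sum_{|\alpha|\geq2,\ \nu(\alpha)=\nu_i}p_{i,\alpha}\xi^\alpha,
\end{equation}
to free solutions of \eqref{sys}. By invariance under $\Phi$, the series converges in $D(A)$. We fix such a $W$. No nonresonance condition is imposed.

Let $\cM=\{\nu(\alpha)\mid d(\alpha)<1\}$. If $d(\alpha)<1$ then $|\alpha|=\lceil\nu(\alpha)\rceil$, so a rate $\nu\in\cM$ determines its defect $d_\nu=\lceil\nu\rceil-\nu$. Increasing $\alpha_1$ by one adds $1$ to the rate and preserves the defect. Therefore $\cM$ is a finite disjoint union of progressions $\{a_d,a_d+1,\dots\}$, one for each $d\in\Gamma$. Its points are uniformly separated, and $\min\cM=\nu_\ell$.

\begin{lemma}\label{lem:exp}
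There are $\tau_1>0$ and $\tau_0\geq\tau_1+1$ such that the following holds for small $\delta$. Let $n_0=\lfloor L-\tau_0\rfloor$. For $0\leq k\leq n_0$, the snapshot $y_k$ exists and $C^{-1}\delta q^k\leq\|y_k\|\leq\|y_k\|_A\leq C\delta q^k$. There is $\zeta=\zeta(\delta)\in\R^\ell$, with $|\zeta_i-z_i|\leq|z_i|/2$, such that, in $D(A)$ and uniformly for $0\leq k\leq n_0$,
\begin{align}
y_k&=W(\delta\zeta_1q^{k\nu_1},\dots,\delta\zeta_\ell q^{k\nu_\ell})+O(L\delta)\label{exp0}\\
&=\sum_{\nu\in\cM}q^{-Ld_\nu-(L-k)\nu}\,v_\nu+O(L\delta),\label{exp}
\end{align}
where $v_\nu=\sum\{\zeta^\alpha w_\alpha\mid\nu(\alpha)=\nu,\ d(\alpha)<1\}$. Moreover $v_{\nu_i}=\zeta_i\phi_i$ and
\begin{equation}\label{sum}
\sum_{\nu\in\cM}q^{-\tau_1\nu}\|v_\nu\|_A\leq C .
\end{equation}
\end{lemma}

\begin{proof}
For $|\zeta_i|\leq2|z_i|$ we have $\|\zeta^\alpha w_\alpha\|_A\leq C_1^{|\alpha|}$. Since $\nu(\alpha)\geq\nu_\ell|\alpha|$, we can fix $\tau_1$ such that $\sum_\alpha C_1^{|\alpha|}q^{-\tau_1\nu(\alpha)}<+\infty$. This gives \eqref{sum}. Put $\rho=q^{-\tau_0}$, to be chosen small. The constants below do not depend on $\rho$.

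\emph{Step 1: growth.} Write $\Phi=S(T)+G$. In the norm $\|\cdot\|_A$, the operator $S(T)$ has norm $q$, and $G$ has Lipschitz constant $O(r)$ on the ball of radius $r$. As long as $\|y_j\|_A\leq2\|z\|_A\delta q^j$ for $j<k$, we have
$$
\|y_k-\delta S(kT)z\|_A\leq C\sum_{j<k}q^{k-1-j}(\delta q^j)^2\leq C(\delta q^k)^2 .
$$
Since $\delta q^k\leq\rho$ for $k\leq n_0$, the upper bound follows by induction. The lower bound follows by taking the scalar product with $\phi_1$.

\emph{Step 2: comparison with the unstable manifold.} By the inverse function theorem, there is a solution $\xi(\cdot)$ of \eqref{nf} with $P_\ell W(\xi(n_0T))=P_\ell y_{n_0}$ and $|\xi(n_0T)|\leq C\rho$. As $|\xi|$ increases along small solutions, $|\xi(t)|\leq C\rho$ for $t\leq n_0T$. Set $e_k=y_k-W(\xi(kT))$ and $e=\max_{0\leq k\leq n_0}\|e_k\|_A$. Then
$$
\|e_{k+1}-S(T)e_k\|_A\leq C\rho e,\qquad P_\ell e_{n_0}=0 .
$$
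Summing backward on $E_\ell$ and forward on $E_\ell^\perp$, we get
$$
\|P_\ell e_k\|_A\leq C\rho e,\qquad\|(\id-P_\ell)e_k\|_A\leq\|(\id-P_\ell)e_0\|_A+C\rho e .
$$
By tangency, $\|(\id-P_\ell)W(\xi(0))\|_A\leq C\rho\|W(\xi(0))\|_A\leq C\rho(\delta+e)$. Thus $e\leq C\delta+C\rho e$. For $\rho$ small we obtain $e\leq C\delta$ and $\|P_\ell e_0\|\leq C\rho\delta$. Hence $\zeta=\xi(0)/\delta$ satisfies $\zeta_i=z_i+O(\rho+\delta)$, and we fix $\rho$ small enough.

\emph{Step 3: resonant terms.} Since $p$ is resonant, $b_i(t)=e^{-\lambda_it}\xi_i(t)$ solves $\dot b=p(b)$. As $p(b)=O(|b|^2)$ and $L\delta\to0$, we have $b(t)=\delta\zeta+O(L\delta^2)$ on $[0,n_0T]$. Since $\delta q^k\leq1$, this gives $\xi_i(kT)=\delta\zeta_iq^{k\nu_i}+O(L\delta)$, and \eqref{exp0} follows. Finally,
$$
\delta^{|\alpha|}q^{k\nu(\alpha)}=q^{-Ld(\alpha)-(L-k)\nu(\alpha)},
$$
and the terms with $d(\alpha)\geq1$ add up to $O(\delta)$ because $L-k\geq\tau_1$. This proves \eqref{exp}.
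\end{proof}

We will often use the following consequence of \eqref{sum}. For any $\mathcal T\subset\cM$ and $t\geq\tau_1$,
\begin{equation}\label{tail}
\sum_{\nu\in\mathcal T}q^{-Ld_\nu-t\nu}\|v_\nu\|_A\leq C\sup_{\nu\in\mathcal T}q^{-Ld_\nu-(t-\tau_1)\nu}.
\end{equation}

\subsection{A discrete minimization problem}

Given $s\in(0,1)$ and $t>0$, let $\cS=\cS(s,t)$ be a finite subset of $\cM$ minimizing
\begin{equation}\label{energy}
\sum_{\nu\in\cS}(Ld_\nu+t\nu-sL)+\sum_{\{\nu,\nu'\}\subset\cS,\ \nu\neq\nu'}\min(\nu,\nu').
\end{equation}
A minimizer exists, since removing a point with $t\nu>sL$ lowers this quantity. Set
$$
V(\nu)=Ld_\nu+t\nu+\sum_{\nu'\in\cS\setminus\{\nu\}}\min(\nu,\nu').
$$
Removing or adding one point shows that
\begin{equation}\label{opt}
V\leq sL\ \text{ on }\cS,\qquad V\geq sL\ \text{ on }\cM\setminus\cS .
\end{equation}

\begin{lemma}\label{lem:count}
Uniformly with respect to $s$, $t$ and $L$,
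\begin{equation}\label{count}
\#\cS(s,t)=\sqrt{t^2+2R(s)L}-t+O(1).
\end{equation}
If $t/L\to1-\theta>0$ and $s$ is none of the numbers $d_\nu+(1-\theta)\nu$, then, for small $\delta$,
$$
\cS(s,t)=\{\nu\in\cM\mid d_\nu+(1-\theta)\nu<s\}.
$$
\end{lemma}

\begin{proof}
In the second statement, $\cS$ lies in a fixed finite set. Hence $V(\nu)/L\to d_\nu+(1-\theta)\nu$ for each $\nu$, and \eqref{opt} gives the result.

For the first one, let $p=\#\cS$ and
$$
\Psi(x)=tx+\sum_{\nu'\in\cS}\min(x,\nu'),\qquad x\geq0 .
$$
This function is concave and increasing, vanishes at $0$, and has slope at most $t+p$. Its right derivatives at the points of $\cS$ are $t,t+1,\dots,t+p-1$, so that
\begin{equation}\label{parts}
\sum_{\nu\in\cS}\Psi'_+(\nu)=tp+\tfrac12p(p-1).
\end{equation}
Let $\Sigma_d$ be the contribution to this sum of the progression with defect $d\in\Gamma$. The set $\cS$ meets that progression in an initial segment, because moving a point to a lower vacant position of the same progression decreases \eqref{energy}.

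Suppose that this segment is $\{a_d,\dots,b\}$. By concavity,
$$
\Psi(b+1)-\Psi(a_d)\leq\Sigma_d\leq\Psi(b)-\Psi(a_d)+t+p .
$$
By \eqref{opt}, we have $d\leq s$ and $\Psi(b)-b\leq(s-d)L\leq\Psi(b+1)$. Since $b\leq a_d+p$ and $0\leq\Psi(a_d)\leq a_d(t+p)$, we obtain
$$
\Sigma_d=(s-d)_+L+O(t+p+1).
$$
If the segment is empty, the same estimate holds, because $\Sigma_d=0$ and $(s-d)L\leq\Psi(a_d)$ by \eqref{opt}. Summing over $\Gamma$ and using \eqref{parts}, we get
$$
(p+t)^2=t^2+2R(s)L+O(t+p+1),
$$
which implies \eqref{count}.
\end{proof}

\subsection{Distribution of the singular values}

Let $\cN(s)$ be the number of singular values of $Y_n$ larger than $\delta^s$. We compare it with
$$
\mu(s)=\begin{cases}\#\{\nu\in\cM\mid d_\nu+(1-\theta)\nu\leq s\}&\text{if }\theta<1,\\[1mm]
\sqrt{\tau^2+2R(s)L}-\tau&\text{if }\theta=1.\end{cases}
$$
Set $s_i=1-\theta\nu_i$, so that $\delta q^{n\nu_i}=\delta^{s_i+o(1)}$. Then $\mu(s_\ell)$ is $N(\theta)$ if $\theta<1$, and $m_*$ if $\theta=1$.

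When $\theta<1$, we call $s\in(0,1)$ \emph{regular} if it is not a jump of the step function $\mu$. When $\theta=1$, every $s\in(0,1)$ is called regular. In that case $\mu(s)\to+\infty$, because $\tau=o(L)$, and the function $h=\sqrt{t^2+2rL}-t$ satisfies, for $t\geq0$ and $r>0$,
\begin{equation}\label{deriv}
\frac12\leq\frac{\partial\ln h}{\partial\ln r}\leq1,\qquad\left|\frac{\partial\ln h}{\partial t}\right|\leq\frac1{\sqrt{2rL}} .
\end{equation}
Thus a small change in $s$, or a change in $\tau$ that is small compared with $\sqrt L$, multiplies $\mu(s)$ by a factor close to $1$.

For lower bounds, we need independence of the harmonics that can overtake $\phi_\ell$. Let $\cM'=\{\nu\in\cM\mid d_\nu<1-\nu_\ell\}$. We say that the harmonics are \emph{nondegenerate} if there is a nondecreasing function $\omega\geq0$, independent of $\delta$, with $\omega(M)=o(M^2)$ as $M\to+\infty$, such that
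\begin{equation}\label{nondeg}
\Big\|\sum_{\nu\in\cM',\ \nu\leq M}c_\nu v_\nu\Big\|\geq e^{-\omega(M)}\Big(\sum_{\nu\in\cM',\ \nu\leq M} c_\nu^2\Big)^{1/2}
\end{equation}
for all $M\geq1$ and all real $c_\nu$. By \eqref{tail}, when $n\leq n_0$ the rates outside $\cM'$ contribute $O(\delta q^{n\nu_\ell})$ to \eqref{exp}. Hence
\begin{equation}\label{exp2}
\Big\|y_k-\sum_{\nu\in\cM'}q^{-Ld_\nu-(L-k)\nu}v_\nu\Big\|\leq\delta^{s_\ell+o(1)},\qquad 1\leq k\leq n.
\end{equation}

\begin{proposition}\label{prop:weyl}
Assume that $n\leq n_0$, and let $s\in(0,1)$ be regular. Then
$$
\cN(s)\leq(1+o(1))\mu(s).
$$
If the harmonics are nondegenerate and $s<s_\ell$, then $\cN(s)=(1+o(1))\mu(s)$. When $\theta<1$, the factors $1+o(1)$ can be omitted for small $\delta$.
\end{proposition}

\begin{proof}
Put $x_\nu=q^{-\nu}$, and identify $f\in\R^n$ with the polynomial $f(x)=\sum_{k<n}f_kx^k$. Its Euclidean norm $|f|$ is its norm in the Hardy space of the unit disk. By \eqref{exp},
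\begin{equation}\label{Yf}
Y_nf=\sum_{\nu\in\cM}q^{-Ld_\nu-\tau\nu}f(x_\nu)\,v_\nu+O(L^{3/2}\delta)|f| .
\end{equation}

\emph{Upper bound.} Take a regular $s'\in(s,1)$, and let $\cS=\cS(s',\tau-\tau_1)$ and $p=\#\cS$. The polynomials vanishing at $x_{\nu'}$ for all $\nu'\in\cS$ form a subspace of codimension at most $p$. Division by the corresponding Blaschke product preserves the Hardy norm. For $f$ in this subspace and $\nu\notin\cS$, we therefore have
$$
|f(x_\nu)|\leq\frac{|f|}{\sqrt{1-x_\nu^2}}\prod_{\nu'\in\cS}\frac{|x_\nu-x_{\nu'}|}{1-x_\nu x_{\nu'}}\leq C|f|\prod_{\nu'\in\cS}q^{-\min(\nu,\nu')},
$$
since each factor is at most $\max(x_\nu,x_{\nu'})$. Using \eqref{Yf}, \eqref{opt} and \eqref{sum}, we get
$$
\|Y_nf\|\leq C|f|\sum_{\nu\notin\cS}q^{-V(\nu)}q^{-\tau_1\nu}\|v_\nu\|+CL^{3/2}\delta|f|\leq C\delta^{s'}|f| .
$$
By the min-max principle, $\sigma_{p+1}\leq C\delta^{s'}$, so $\cN(s)\leq p$ for small $\delta$. We conclude with Lemma \ref{lem:count} and \eqref{deriv}, taking $s'$ arbitrarily close to $s$.

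\emph{Lower bound.} Take a regular $s'\in(0,s)$ and $\eta>0$. We discard the last $J=\lceil\eta\sqrt L\rceil$ snapshots, which makes the harmonics of large rate negligible. Set
$$
t=\tau+J,\qquad\cS=\cS(s',t),\qquad p=\#\cS,\qquad M=\frac{L}{t-\tau_1}\leq\frac{\sqrt L}{\eta}.
$$
We may assume that $p\geq1$. By \eqref{count}, $p=O(\sqrt L)$, so $J+p\leq n$ for small $\delta$. Every $\nu\in\cS$ satisfies $Ld_\nu+t\nu\leq s'L$. This forces $\nu\leq M$. It also forces $\nu\in\cM'$, since otherwise $Ld_\nu+t\nu\geq L-n\nu_\ell=(s_\ell+o(1))L$.

By \eqref{nondeg}, there is a linear map $\mathcal L:H\to\R^{\cS}$, of norm at most $e^{\omega(M)}=e^{o(L)}$, which sends $v_\nu$ to the basis vector of index $\nu$ if $\nu\in\cS$, and to $0$ for the other $\nu\in\cM'$ with $\nu\leq M$. By \eqref{tail}, the rates $\nu>M$ contribute $O(\delta)$ to the snapshots of index at most $n-J$. Let $Y'=(y_{n-J-k})_{0\leq k<p}$. It follows from \eqref{exp2} that
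$$
\|\mathcal LY'-Z\|\leq\delta^{s_\ell+o(1)},\qquad Z=\big(q^{-Ld_\nu-t\nu}x_\nu^k\big)_{\nu\in\cS,\ 0\leq k<p}.
$$
The column of index $\nu$ of $Z^{-1}$ consists of the coefficients of the polynomial
$$
q^{Ld_\nu+t\nu}\prod_{\nu'\in\cS\setminus\{\nu\}}\frac{x-x_{\nu'}}{x_\nu-x_{\nu'}} .
$$
Since $\cM$ is uniformly separated, $|x_\nu-x_{\nu'}|\geq C^{-1}q^{-\min(\nu,\nu')}$. This column thus has norm at most $(2C)^pq^{V(\nu)}$, and $V(\nu)\leq s'L$ by \eqref{opt}. Hence the least singular value of $Z$ is at least $\delta^{s'+o(1)}$. As $s'<s_\ell$, the same holds for $\mathcal LY'$, and then for $Y'$.

Therefore $\sigma_p\geq\delta^{s'+o(1)}$, and $\cN(s)\geq p$ for small $\delta$. We conclude with Lemma \ref{lem:count} and \eqref{deriv}, taking $s'$ close to $s$ and $\eta$ small.
\end{proof}

\begin{remark}[The POD modes]
Let $\theta<1$, let the harmonics be nondegenerate, and let $m=\mu(s)\geq1$ with $s<s_\ell$ regular. Let $\Pi'$ be the orthogonal projection onto the span of the $m$ vectors $v_\nu$ with $d_\nu+(1-\theta)\nu<s$. By \eqref{exp} and \eqref{tail}, $\|(\id-\Pi')Y_n\|=o(\delta^s)$, whereas $\sigma_m>\delta^s$. Hence $\|\Pi_{n,m}-\Pi'\|\to0$. In the limit, POD thus computes Taylor coefficients of the unstable manifold, ordered by amplitude.
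\end{remark}

\section{Proofs of the main results}\label{sec:proofs}

\subsection{Two convergence results}

\begin{lemma}\label{lem:capture}
Assume \ref{H1}, \ref{H3} and \ref{H4}. Let $i\leq\ell$ and $s\in(s_i,1)$. If $m\geq\cN(s)$, then the distance from $\phi_i$ to $D_{n,m}$ in the norm $\|\cdot\|_A$ tends to $0$.
\end{lemma}

\begin{proof}
We first extract $\phi_i$ from a fixed number of snapshots. Choose $\theta'\in(0,\theta)$ such that $s'=1-\theta'\nu_i<s$. Let $k_0=\lfloor\theta'L-\tau_1\rfloor$, which is less than $\min(n,n_0)$ for small $\delta$. The set
$$
\mathcal I=\{\nu\in\cM\mid d_\nu+(1-\theta')\nu<1\}
$$
is finite and contains $\nu_i$. Fix a polynomial $g(x)=\sum g_jx^j$ equal to $1$ at $q^{-\nu_i}$ and to $0$ at $q^{-\nu}$ for the other $\nu\in\mathcal I$. By \eqref{exp}, and by \eqref{tail} applied to $\cM\setminus\mathcal I$,
$$
\sum_jg_jy_{k_0-j}=\delta q^{k_0\nu_i}\zeta_i\phi_i+O(L\delta)\qquad\text{in }D(A).
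$$
Dividing by $\delta q^{k_0\nu_i}\zeta_i$, we find $f\in\R^n$ with $|f|\leq C\delta^{-s'}$ and $\|Y_nf-\phi_i\|_A\to0$.

By the singular value decomposition, $v=(\id-\Pi_{n,m})Y_nf$ equals $Y_nf'$ for some $f'$ with $|f'|\leq|f|$. Moreover $\|v\|\leq\sigma_{m+1}|f|\leq\delta^s|f|$. Since $\sum|f'_k|\leq\sqrt n\,|f|$, Assumption \ref{H4} gives
$$
\|Av\|\leq C_\kappa\|v\|^{1-\kappa}(\sqrt n\,|f|)^\kappa\leq Cn^{\kappa/2}\delta^{(1-\kappa)s-s'} .
$$
Choosing $\kappa$ such that $(1-\kappa)s>s'$, we get $\|v\|_A\to0$. Hence $\Pi_{n,m}Y_nf\to\phi_i$ in $D(A)$.
\end{proof}

\begin{lemma}\label{lem:miss}
Assume \ref{H1}, \ref{H3}, and that $A$ has compact resolvent. Let $(G_j)$ be bounded in $L(H)$, with $G_j\phi_\ell\to0$. Then, for $j$ large, the origin is unstable for $\dot y=(A+G_j)y+F(y)$.
\end{lemma}

\begin{proof}
It suffices to argue along a subsequence for which $G_j$ converges to some $G$ in the weak operator topology. Then $G\phi_\ell=0$, so $\lambda_\ell$ is an eigenvalue of $A+G$. For $\lambda$ large, the operator $Q=(\lambda-A)^{-1/2}$ is compact, so $QG_jQ\to QGQ$ in norm. Consequently
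$$
(\lambda-A-G_j)^{-1}=Q(\id-QG_jQ)^{-1}Q
$$
converges in norm to the compact operator $(\lambda-A-G)^{-1}$. Thus $A+G_j$ has an eigenvalue tending to $\lambda_\ell>0$, and the principle of linearized instability \cite[Section 5.1]{Henry} applies.
\end{proof}

\subsection{Proof of Theorem \ref{thm1}}

We claim that $m\geq\cN(s)$ for some fixed $s\in(s_\ell,1)$ and all small $\delta$. In case (i), choose a regular $s>s_\ell$ with $\mu(s)=\mu(s_\ell)=N(\theta)$, and apply Proposition \ref{prop:weyl}.

In case (ii), apply that proposition to the first $\min(n,n_0)$ snapshots. This changes $\tau$ by at most $\tau_0+1$. Each further snapshot increases $\cN(s)$ by at most one. By \eqref{deriv}, for $s$ close to $s_\ell$ and small $\delta$,
$$
\cN(s)\leq(1+\eta/2)m_*+(n-L)_++\tau_0+1\leq m .
$$

By Lemma \ref{lem:capture}, the spaces $D_{n,m}$ approximate $\phi_1,\dots,\phi_\ell$ in $D(A)$. Proposition \ref{prop:ric} of the appendix, with $r=\ell$, shows that the reduced pair is stabilizable. It also shows that the closed-loop system reads
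$$
\dot y=(A-BB^*P^{(\ell)})y+f(y),\qquad\|f(y)\|\leq\big(C\varepsilon+o(1)+C\|y\|_X\big)\|y\|_X
$$
near the origin. The operator $A-BB^*P^{(\ell)}$ is a fixed bounded perturbation of $A$, and generates an exponentially stable analytic semigroup. The Duhamel argument for linearized stability \cite[Section 5.1]{Henry} only requires the factor in parentheses to be smaller than a fixed constant. This gives $\varepsilon_0$, $r_0$, $C_0$ and $\gamma_0$. \qed

\subsection{Proof of Theorem \ref{thm2}}

We will check in both cases that \ref{H1}--\ref{H4} hold, that the harmonics are nondegenerate, and that
\begin{equation}\label{orth}
\langle v_\nu,\phi_\ell\rangle=0\qquad\forall\nu\in\cM' .
\end{equation}
Let us first deduce the theorem from these properties.

At a continuity point $\theta<1$ of $N$, the rate $\nu_\ell$ is the only one giving equality in \eqref{defN}. Hence $\mu(s)=N(\theta)-1$ for $s<s_\ell$ close to $s_\ell$. Proposition \ref{prop:weyl}, together with \eqref{deriv} in case (ii), thus provides a fixed $s<s_\ell$ such that $m\leq\cN(s)$, that is, $\sigma_m>\delta^s$. By \eqref{exp2} and \eqref{orth},
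\begin{equation}\label{blind}
\sigma_m\|\Pi_{n,m}\phi_\ell\|\leq|Y_n^*\phi_\ell|\leq\delta^{s_\ell+o(1)} .
\end{equation}
So $\Pi_{n,m}\phi_\ell\to0$, and Lemma \ref{lem:miss} applies to $BK_\delta\Pi_{n,m}$.

If $m$ is the largest allowed integer, with $\eta$ small in case (ii), the same estimates give $m\geq\cN(s)$ for some fixed $s\in(s_{\ell-1},s_\ell)$. By Lemma \ref{lem:capture}, the spaces $D_{n,m}$ approximate $\phi_1,\dots,\phi_{\ell-1}$ in $D(A)$. Proposition \ref{prop:ric}, with $r=\ell-1$, shows that the Riccati gains exist and are bounded.

\paragraph{The Kuramoto--Sivashinsky equation.}
The eigenvalues of $A$ are $aj^2-j^4$, $j\geq1$, which gives \ref{H1}. Assumption \ref{H3} holds with $X=H^1_0(0,\pi)$. The odd extension of $y$ solves the $2\pi$-periodic equation. Lemma \ref{lem:exp} and parabolic smoothing then bound the snapshots in all Sobolev spaces, which gives \ref{H4}.

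Here $\cM'=\{1,2,\dots\}$ and $v_k=\zeta_1^kw_k$, where $W(\xi_1,0)=\sum_k\xi_1^kw_k$. No resonant monomial contains $\xi_1$, so \eqref{nf} reduces to $\dot\xi_1=\lambda_1\xi_1$ on the invariant axis $\xi_2=0$. Therefore
$$
w_1=\sqrt{2/\pi}\,\sin2x,\qquad(k\lambda_1-A)w_k=-\frac12\,\partial_x\sum_{j=1}^{k-1}w_jw_{k-j}\quad(k\geq2).
$$
By induction, $w_k\in\mathrm{Span}(\sin2x,\dots,\sin2kx)$, which proves \eqref{orth}. More precisely, $w_k=\mathrm i\sum_{r=0}^kc_{k,r}e^{2\mathrm i(k-2r)x}$, where $c_{1,1}=-c_{1,0}=(2\pi)^{-1/2}$ and
\begin{equation}\label{rec}
c_{k,r}=\frac{k-2r}{\Delta_k(k-2r)}\sum_{j=1}^{k-1}\sum_{r'}c_{j,r'}\,c_{k-j,r-r'},\qquad\Delta_k(j)=k\lambda_1+16j^4-4aj^2 .
\end{equation}
Note that $\Delta_k(j)\geq(k-1)\lambda_1$ for all integers $j$. For $r=0$, all terms of \eqref{rec} have the sign $(-1)^k$. Thus $b_k=|c_{k,0}|$ satisfies
\begin{equation}\label{top}
b_k=\frac{k}{\Delta_k(k)}\sum_{j=1}^{k-1}b_jb_{k-j}\geq\frac{b_{k-1}}{Ck^3},\qquad\text{hence}\quad b_k\geq e^{-Ck\ln(k+1)} .
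\end{equation}

We next compare the other coefficients with $b_k$. There is $C_2$ such that
\begin{equation}\label{ratio}
\frac{\Delta_k(k)}{\Delta_k(k-2r)}\leq k^{C_2r/k},\qquad k\geq2,\quad0\leq r\leq k .
\end{equation}
Indeed, if $r\leq k/4$, the denominator is at least $k^4/C$ and the numerator exceeds it by at most $128k^3r$, so the ratio is at most $1+Cr/k$. If $r>k/4$, the ratio is at most $Ck^3$. Set $\rho_k=\prod_{j\leq k}j^{C_2/j}$, so that $\ln\rho_k=O(\ln^2(k+1))$. We claim that
$$
|c_{k,r}|\leq\binom kr\rho_k^r\,b_k .
$$
This holds for $k=1$. If it holds up to $k-1$, then \eqref{rec}, the identity $\sum_{r'}\binom j{r'}\binom{k-j}{r-r'}=\binom kr$ and \eqref{top} give
$$
|c_{k,r}|\leq\frac{\Delta_k(k)}{\Delta_k(k-2r)}\binom kr\rho_{k-1}^r\,b_k ,
$$
and \eqref{ratio} proves the claim.

For an integer $M$, consider the matrix of $(w_k/2b_k)_{k\leq M}$ in the basis $(\sin2jx)_{j\leq M}$. It is triangular, with diagonal entries $\pm1$. Its other nonzero entries lie at even distances $2r$ from the diagonal, and are bounded by $(M\rho_M)^r$. Conjugate it by the diagonal matrix with entries $(4M\rho_M)^{j/2}$, in the direction that decreases these entries. The off-diagonal part then has norm at most $\sum_{r\geq1}4^{-r}=1/3$. The inverse of the original matrix therefore has norm at most $\frac32(4M\rho_M)^{M/2}$. Together with \eqref{top} and $|\zeta_1|\geq|z_1|/2$, this gives \eqref{nondeg} with $\omega(M)=CM\ln^2(M+1)$.

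\paragraph{Arbitrary unstable eigenvalues.}
List the rates $\nu>1$ of $\cM$ in increasing order. Attach to them orthonormal eigenvectors $\psi_\nu\in E_\ell^\perp$ of $A$, in decreasing order of their eigenvalues $\lambda'_\nu$. Then $|\lambda'_\nu|$ grows at most polynomially in $\nu$. For each such $\nu$, choose one multi-index $\alpha^\nu$ of rate $\nu$ and length $\lceil\nu\rceil\geq2$. With $\xi_i=\langle y,\phi_i\rangle$, define
\begin{equation}\label{Fdesigned}
F(y)=\sum_{\nu\in\cM,\ \nu>1}\frac{\lambda_1\nu-\lambda'_\nu}{\lceil\nu\rceil!}\,\xi^{\alpha^\nu}\psi_\nu .
\end{equation}
This map is entire from $H$ to every $D(A^j)$. A direct computation shows that we may take $p=0$ in \eqref{nf} and
$$
W(\xi)=\sum_{i=1}^\ell\xi_i\phi_i+\sum_{\nu\in\cM,\ \nu>1}\frac{\xi^{\alpha^\nu}}{\lceil\nu\rceil!}\,\psi_\nu ,
$$
and that $\Phi(y)=W\big((e^{\lambda_iT}\xi_i)_i\big)+S(T)(y-W(\xi))$. The snapshots are thus bounded in every $D(A^j)$, which gives \ref{H4}. The vectors $v_\nu$ are mutually orthogonal, of norm at least $e^{-C\lceil\nu\rceil\ln(\lceil\nu\rceil+1)}$. This gives \eqref{nondeg}, and also \eqref{orth}, because $\nu_\ell\notin\cM'$. \qed

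\subsection{Proof of Theorem \ref{thm3}}

Here $\ell=2$, $X=H^1_0(0,\pi)$, and $\phi_1$, $\phi_2$ are multiples of $\sin x$, $\sin2x$. We recall from \cite[Section 5.3]{Henry} that free solutions are global, and that there is a unique positive equilibrium $y_+$. It is symmetric about $\pi/2$, locally exponentially stable, and attracts all positive solutions.

As above, the coefficients of $W(\xi_1,0)=\sum_k\xi_1^kw_k$ satisfy
$$
(k\lambda_1-A)w_k=-\sum_{i+j+l=k}w_iw_jw_l,\qquad k\geq2 .
$$
They vanish for even $k$. For odd $k$, they are combinations of the functions $\sin jx$ with $j\leq k$ odd. Take $\phi_1>0$. The coefficient $b_k$ of $\sin kx$ satisfies $(k\lambda_1-a+k^2)b_k=\frac14\sum b_ib_jb_l$, and is therefore positive for odd $k$. So the $w_k$ are symmetric about $\pi/2$ and span an infinite-dimensional space.

Take any sequence $\delta\to0$. Along a subsequence, $\delta\zeta_1q^{n_0}$ tends to some $\xi\neq0$, and we may assume $\xi>0$ because the equation is odd. By \eqref{exp0} and continuous dependence, $y_{n_0+k}\to\bar y(kT)$ for each $k\in\mathbb Z$, where $\bar y$ is the free solution equal to $W(\xi e^{\lambda_1t},0)$ for $t\leq0$. This solution is symmetric, hence orthogonal to $\phi_2$. It is positive for very negative $t$, because $D(A)\subset C^1([0,\pi])$, and so it converges to $y_+$.

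By the exponential stability of $y_+$, we have $\|y_{n_0+k}-y_+\|\leq Ce^{-ck}$ for $k\geq0$, with $c>0$, uniformly along the subsequence. For $-n_0\leq k\leq0$, Lemma \ref{lem:exp} gives $\|y_{n_0+k}\|\leq Cq^k$. By dominated convergence,
$$
\sum_{k\geq1}\langle y_k,\phi_2\rangle^2\longrightarrow0 .
$$
A vector orthogonal to all the $\bar y(kT)$, $k\leq0$, is orthogonal to all the $w_k$, by the principle of isolated zeros. Hence $m$ of these limit snapshots are linearly independent, and $\sigma_m$ is bounded below uniformly with respect to $n\geq n_0$. The first inequality in \eqref{blind} now gives $\Pi_{n,m}\phi_2\to0$, uniformly with respect to $n\geq n_0$.

Finally, since $B=\id$, the maximal solution of \eqref{ric} is $A_{n,m}+(A_{n,m}^2+\varepsilon\,\id)^{1/2}$, whose norm is at most $2\lambda_1+1$. Lemma \ref{lem:miss} concludes the proof. \qed

\section{Conclusion and perspectives}\label{sec:ccl}

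Under our assumptions, the POD Riccati procedure remains valid when the snapshots come from the nonlinear equation. The order that guarantees stabilization is then determined by sums of unstable eigenvalues and by the length of the recording. The results are asymptotic as $\delta\to0$, and the stabilization is local. Several questions remain.

\begin{itemize}
\item Long after the escape time, the snapshots also describe the attractor. Theorem \ref{thm3} shows that a fixed order can fail there, but we do not know the sharp order in that regime.

\item The thresholds are sharp in the worst case over $F$. In \eqref{KS}, a symmetry keeps the harmonics orthogonal to $\phi_\ell$. Without such a structure, the harmonics may themselves approximate $\phi_\ell$. The optimal order for a given nonlinearity is open, as is the case of nonlinearities of class $C^1$ only.

\item Selfadjointness cannot simply be dropped, even for linear systems. Consider $y_{tt}=y_{xx}+ay-by_t+u$ on $(0,\pi)$, with Dirichlet conditions, $3<a<4$, $b>0$, and squared norm $\|y_x\|^2+\|y_t\|^2$. It has one unstable eigenvalue $\lambda$. If the reduced space is exactly the unstable eigenspace and $\varepsilon=0$, the Riccati feedback acts on the first Fourier coefficient $p$ as $-2(p+\lambda\dot p)$. The closed-loop equation $\ddot p+(b+2\lambda)\dot p+(3-a)p=0$ is unstable.

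\item Proposition \ref{prop:weyl} does not involve the control. It would be interesting to extend it to complex unstable eigenvalues, in order to describe the POD of oscillatory transients such as the wakes studied in \cite{Noack,Bagheri}.
\end{itemize}

\appendix
\section{Appendix: a Riccati estimate uniform in the dimension}\label{app}

The asymptotic result of \cite[Appendix A]{TWX} concerns a fixed reduced dimension. Since $m$ may tend to infinity here, we need a uniform version.

Assume \ref{H1} and \ref{H2}, and let $r\in\{\ell-1,\ell\}$. The matrix
\begin{equation}\label{Q}
Q=\left(\frac{\langle B^*\phi_i,B^*\phi_k\rangle_U}{\lambda_i+\lambda_k}\right)_{i,k\leq r}
\end{equation}
is the Gram matrix of the independent functions $e^{-\lambda_it}B^*\phi_i$ in $L^2(0,+\infty;U)$, so it is positive definite. Let $P^{(r)}\in L(H)$ be equal to $Q^{-1}$ on $\mathrm{Span}(\phi_1,\dots,\phi_r)$ and to $0$ on the orthogonal complement.

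\begin{proposition}\label{prop:ric}
The semigroup generated by $A-BB^*P^{(\ell)}$ is exponentially stable.

Let $D_j\subset D(A)$ be finite-dimensional subspaces, with orthogonal projections $\Pi_j$. Assume that the $\|\cdot\|_A$-distance from $\phi_i$ to $D_j$ tends to $0$ for $i\leq r$ and, if $r=\ell-1$, that $\Pi_j\phi_\ell\to0$. Then, for $j$ large, the pair $(A_j,B_j)=(\Pi_jA|_{D_j},\Pi_jB)$ is stabilizable, and the maximal solution $P_j(\varepsilon)$ of its Riccati equation \eqref{ric} satisfies
$$
\|P_j(\varepsilon)\Pi_j-P^{(r)}\|\leq C\varepsilon+o(1)\qquad\forall\varepsilon\geq0 .
$$
Here $C$ depends only on $A$ and $B$, and the term $o(1)$ is independent of $\varepsilon$.
\end{proposition}

\begin{proof}
Let $\Lambda=\mathrm{diag}(\lambda_1,\dots,\lambda_r)$. By \eqref{Q}, $\Lambda Q+Q\Lambda$ is the compression of $BB^*$ to $\mathrm{Span}(\phi_1,\dots,\phi_r)$. For $r=\ell$, the operator $A-BB^*P^{(\ell)}$ is thus block triangular, with a bounded off-diagonal block and with diagonal blocks $-Q\Lambda Q^{-1}$ and $A|_{E_\ell^\perp}$. This proves the first statement.

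For $j$ large, every $v\in D_j$ orthogonal to $\phi_1,\dots,\phi_r$ satisfies
$$
\langle Av,v\rangle\leq-\gamma\|v\|^2+(\gamma+\lambda_\ell)\langle v,\phi_\ell\rangle^2\leq-\tfrac\gamma2\|v\|^2 .
$$
So the symmetric operator $A_j$ has at most $r$ eigenvalues above $-\gamma/2$. For each $i\leq r$, there are $v_j\in D_j$ tending to $\phi_i$ in $D(A)$, and then $(A_j-\lambda_i)v_j\to0$. By the spectral theorem, $A_j$ has exactly $r$ eigenvalues above $-\gamma/2$. They tend to $\lambda_1,\dots,\lambda_r$, and suitably chosen unit eigenvectors tend to $\phi_1,\dots,\phi_r$.

Define $Q_j$ by \eqref{Q} with these eigenpairs, so that $Q_j\to Q$. Let $P_j^0$ be $Q_j^{-1}$ on the span of these eigenvectors and $0$ on its orthogonal complement in $D_j$. Then $P_j^0$ solves the Riccati equation with $\varepsilon=0$, and $P_j^0\Pi_j\to P^{(r)}$ in norm. The same triangular structure as above gives
$$
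\big\|e^{t(A_j-B_jB_j^*P_j^0)}\big\|\leq Ce^{-ct},\qquad t\geq0,
$$
for $j$ large, with $C,c>0$ depending only on $A$ and $B$. In particular the pair is stabilizable, and $P_j^0=P_j(0)$, since a stabilizing solution is maximal.

Finally, $\langle P_j(\varepsilon)Y_0,Y_0\rangle$ is the infimum of $\int_0^{+\infty}(\varepsilon\|Y\|^2+\|u\|_U^2)\,dt$ over the solutions of $\dot Y=A_jY+B_ju$, $Y(0)=Y_0$, which tend to $0$ \cite{Willems}. It is nondecreasing in $\varepsilon$. Testing with the feedback $u=-B_j^*P_j^0Y$ gives
$$
P_j^0\leq P_j(\varepsilon)\leq P_j^0+C\varepsilon\,\id ,
$$
and the proposition follows.
\end{proof}

\end{document}
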